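# Robust generalization under NAS: optimal rates, explicit width, and lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Train-free neural architecture search (NAS) needs a score that provably controls the test error of an adversarially trained network. Wu et al. (2024a) state a bound of order $\tilde O(L\sqrt{y^\top K_{\rm all}^{-1}y/N})$ for multi-objective adversarial training of depth-$L$ residual networks, where $K_{\rm all}$ is a joint neural tangent kernel (NTK). We prove a bound of order $\Gamma/N$ for the same algorithm with a larger step size, where $\Gamma$ is a robust soft-margin complexity of the NTK. The bound has absolute constants, no depth factor and no $\log N$ factor. It holds for every skip pattern, adversary and radius, and for all common activations. For bounded $\Gamma$, width $O(\rho^2d+\log^2N)$ suffices against attacks of radius $\rho$ in dimension $d$. We show that the rate is minimax optimal, and that the term $\rho^2d$ is necessary in the kernel regime. We also determine, up to a constant, the perturbation size up to which the joint NTK is a valid certificate. Below this size our bound is of the order of the square of the earlier one, without its depth factor. Above it, the earlier bound can fail for both clean and robust error.

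## 1 Introduction

Adversarial training (Madry et al., 2018) is the standard defense against small input perturbations, and its outcome depends on the architecture. Training every candidate is expensive, so it is useful to rank architectures by a quantity computed before training. The NTK (Jacot et al., 2018) supplies such quantities under standard training (Cao & Gu, 2019; Zhu et al., 2022).

Wu et al. (2024a) extend this approach to stochastic gradient descent (SGD) on a mixture of the clean and adversarial losses. Their Theorem 1 bounds both test errors through joint kernels built from attacks on the *initial* network. Its rate is $N^{-1/2}$, it grows with the depth, and its width requirement is not explicit. This leaves two questions. *Which kernel quantity governs robust generalization, and at what rate? How wide must the network be?*

Our contributions are as follows.

- We prove that the weighted clean and robust error is at most $(7\Gamma+2\log(2/\delta))/N$, at an explicit width (Theorem 1). No separability or eigenvalue condition is needed, and the step size does not depend on the sample.
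- We show that $\Gamma$ is controlled by the joint NTK for small perturbations (Corollary 2). A counterexample shows that this restriction is sharp up to a constant, so Theorem 1 of Wu et al. (2024a) does not hold as stated (Theorem 2).
- We give matching lower bounds for the rate, for the dependence on the mixing weight $\beta$, and, in the kernel regime, for the dependence of the width on $\rho^2d$ (Theorem 3).

## 2 Related work

**Adversarial training of wide networks.** Gao et al. (2019) and Zhang et al. (2020) bound the robust training loss. Li & Telgarsky (2023) bound the robust test loss of shallow ReLU networks, with an $N^{-1/2}$ term that grows with the width. Mianjy & Arora (2023) treat two-layer networks on linearly separable data. Hou et al. (2026) obtain minimax adversarial rates for NTK regression under standard training. We study the test error of adversarially trained deep classifiers.

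**Fast rates.** Without an adversary, rates $\tilde O(1/N)$ under an NTK margin are known for SGD (Ji & Telgarsky, 2020; Chen et al., 2021) and for gradient descent (Li et al., 2025). Our optimization argument descends from the perceptron bound of Novikoff (1962) and its use for the logistic loss by Ji & Telgarsky (2020). The benefit of large steps for the zero-one error of linear logistic SGD is due to Wu et al. (2024b); see also Tyurin (2025). Montasser et al. (2021) convert mistake bounds into guarantees against a given attacker. Our task is to make these ideas work for a finite network whose inputs are chosen by an adversary that sees the weights.

**NTK concentration.** Xu & Zhu (2024) prove uniform concentration for ReLU networks without skips. Terjék & González-Sánchez (2025) prove finite-width concentration without assuming gradient independence. To cover arbitrary skips and mixed activations, we use a trace estimate that holds for all diagonal gate matrices at once (Lemma 3). The vulnerability of networks near initialization was studied by Daniely & Shacham (2020) and Wang et al. (2022), and our width lower bound is in that spirit.

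## 3 Optimal robust generalization under NAS

Section 3.1 gives the setting and Section 3.2 the main bound. Section 3.3 relates it to the joint NTK, and Section 3.4 gives lower bounds. All proofs are in the appendix.

### 3.1 Problem setting

An *architecture* consists of a depth $L\ge3$, activations $\sigma_1,\dots,\sigma_{L-1}$ and skip indicators $\alpha_1,\dots,\alpha_{L-2}\in\{0,1\}$. Put $\alpha_0=0$, $a_1=1$, and $a_l=1/L$ for $l\ge2$. The network of width $m$ is

$$
\begin{aligned}
&g_1=W_1x,\qquad g_l=W_lf_{l-1}/\sqrt m\quad(2\le l\le L-1),\\
&f_l=a_l\sigma_l(g_l)+\alpha_{l-1}f_{l-1},\qquad f(x,W)=\langle w_L,f_{L-1}\rangle/\sqrt m .
\end{aligned}\tag{1}
$$

The initial weights $W^{[1]}$ have independent $\mathcal N(0,1)$ entries.

This is the usual NTK parametrization. For positively homogeneous activations it is the network of Wu et al. (2024a), with rescaled weights and with the output multiplied by $\sqrt m$. The NTK is unchanged, and their step size $\gamma$ becomes $\eta=m\gamma$. The output factor appears in Cao & Gu (2019). It is implicit in the Jacobian normalization used in the proof of Wu et al. (2024a), although their displayed definition omits it.

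**Assumption 1 (Inputs).** The input space $\mathcal X$ is a closed subset of $\mathbb S^{d-1}$, with $d\ge2$. Labels lie in $\{\pm1\}$.

**Assumption 2 (Activations).** Each $\sigma_l$ is nonconstant and satisfies $\sigma_l(z)=\sigma_l(0)+\int_0^z\sigma_l'$, where $\sigma_l'$ is the function used in backpropagation. Both $|\sigma_l(0)|$ and $\sup|\sigma_l'|$ are at most $C_{\rm Lip}$. The variation of $\sigma_l'$ on each interval of length one is at most $C_{\rm var}$.

**Remarks:** *a)* This covers ReLU, LeakyReLU, ELU, GELU, Swish, softplus, sigmoid, tanh and sine. *b)* Wu et al. (2024a) assume only Lipschitz continuity, which is too weak for a uniform kernel approximation. Suppose that $\sigma_1'$ is the indicator of a closed nowhere dense set of positive measure. The inputs at which a given neuron has zero derivative form an open dense subset of the sphere. Hence, at every width, each spherical cap contains a point where the whole first-layer gradient vanishes.

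**Definition 1 (Adversary).** For $\rho\in[0,2]$, let $\mathcal B(x,\rho)=\{z\in\mathcal X:\|z-x\|_2\le\rho\}$. An adversary is a measurable map with $\mathcal A(x,y,W)\in\mathcal B(x,\rho)$. The worst-case adversary $\mathcal A^*$ minimizes $yf(\cdot,W)$ over this set.

**Algorithm 1 (Multi-objective SGD; Wu et al., 2024a).** Let $\ell(u)=\log(1+e^{-u})$ and $\beta\in[0,1]$. For $i=1,\dots,N$, draw a fresh sample $(x_i,y_i)\sim\mathcal D$, set $\hat x_i=\mathcal A(x_i,y_i,W^{[i]})$, and update

$$
W^{[i+1]}=W^{[i]}-\eta(1-\beta)\nabla_W\ell\big(y_if(x_i,W^{[i]})\big)-\eta\beta\nabla_W\ell\big(y_if(\hat x_i,W^{[i]})\big).
$$

Return $\bar W$, drawn uniformly from $W^{[1]},\dots,W^{[N]}$.

We count ties as errors and define

$$
\mathcal L^{\rm clean}(W)=\Pr[yf(x,W)\le0],\qquad
\mathcal L^{\rm robust}(W)=\Pr[yf(\mathcal A(x,y,W),W)\le0].
$$

The weighted error is $\mathcal L_\beta=(1-\beta)\mathcal L^{\rm clean}+\beta\mathcal L^{\rm robust}$.

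### 3.2 Generalization bounds

Let $k$ be the infinite-width NTK of (1), given explicitly in (4). Let $\mathcal H$ be its reproducing kernel Hilbert space, and write $k_x=k(x,\cdot)$. The value $\kappa=k(x,x)$ does not depend on $x$. It is bounded in terms of $C_{\rm Lip}$ alone (Appendix A).

**Definition 2 (Robust NTK complexity).** For $h\in\mathcal H$, put

$$
H(h)=\sum_{i=1}^N\Big[(1-\beta)\big(1-y_ih(x_i)\big)_++\beta\max_{z\in\mathcal B(x_i,\rho)}\big(1-y_ih(z)\big)_+\Big],
$$

and define $\Gamma=\inf_{h\in\mathcal H}\{\kappa\|h\|_{\mathcal H}^2+H(h)\}$.

Thus $\Gamma$ is the value of a convex problem that involves neither the initialization nor training. Taking $h=0$ gives $\Gamma\le N$.

**Theorem 1 (Generalization bound).** Under Assumptions 1 and 2, there is a constant $C$, depending only on the architecture, with the following property. Let $\mathcal D,\mathcal A,\rho,\beta$ be arbitrary, and let $N\ge2$, $\delta\in(0,1/2]$, $M\ge1$ and $\eta>0$. Put

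$$
\eta_0=C\big(\rho\sqrt d+\log(N/\delta)\big),\qquad \lambda=\max\{1,\eta_0/\eta\},
$$

and suppose that

$$
m\ge CM^4\Big(\max\{\eta,\eta_0\}^2+d\min\{1,M^3\rho^2\}\log(2M)\Big).\tag{2}
$$

With probability at least $1-\delta$ over the initialization and the sample, if $\Gamma\le M$ then

$$
\mathbb E_{\bar W}\,\mathcal L_\beta(\bar W)\le\frac{7\lambda\Gamma+2\log(2/\delta)}{N}.\tag{3}
$$

In particular, $\lambda=1$ for every step size $\eta\ge\eta_0$.

**Remarks:** *a)* The choice $M=N$ makes the conclusion unconditional. *b)* The robust error is at most the right side of (3) divided by $\beta$. If the adversary never increases $yf$, as is true of $\mathcal A^*$, then the clean error is at most the right side itself. *c)* A small step $\eta=\sqrt{M/N}$ gives a leading term $7\eta_0\sqrt{M/N}$, which has the earlier square-root form. *d)* For a finite search space $\mathcal F$, replace $\delta$ by $\delta/|\mathcal F|$ and take a union bound. The result then applies to the architecture that minimizes $\Gamma$ on the same sample.

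**Corollary 1 (Robust margin).** Suppose that some $h\in\mathcal H$ with $\kappa\|h\|_{\mathcal H}^2\le M$ satisfies $\min_{z\in\mathcal B(x,\rho)}yh(z)\ge1$ almost surely. Take $\eta=\eta_0$. For a constant $C'$ depending only on the architecture, either of the conditions

$$
m\ge C'M^4\big(d\log(2M)+\log^2(N/\delta)\big),\qquad
m\ge C'M^7\log(2M)\big(\rho^2d+\log^2(N/\delta)\big)
$$

gives $\mathbb E_{\bar W}\mathcal L_\beta(\bar W)\le(7M+2\log(2/\delta))/N$ with probability at least $1-\delta$. With $\delta=1/N$, the expectation of $\mathcal L_\beta(\bar W)$ over all randomness is at most $(4M+1)/N$.

### 3.3 Relation to the joint NTK

Put $x_i'=\mathcal A^*(x_i,y_i,W^{[1]})$ and $x_i''=\mathcal A^*(x_i',y_i,W^{[1]})$. The matrix $K_{\rm all}$ of Wu et al. (2024a) is the Gram matrix of the vectors $(1-\beta)k_{x_i}+\beta k_{x_i'}$. Their matrix $\widetilde K_{\rm all}$ is the Gram matrix of $(1-\beta)k_{x_i'}+\beta k_{x_i''}$. For every $\rho\le1$, their theorem asserts clean and robust errors

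$$
\tilde O\Big(L\sqrt{y^\top K_{\rm all}^{-1}y/N}\Big)\quad\text{and}\quad
\tilde O\Big(L\sqrt{y^\top\widetilde K_{\rm all}^{-1}y/N}\Big),
$$

respectively, up to an additive $O(\sqrt{\log(1/\delta)/N})$. Let $Q$ be the smaller of the two quadratic forms, and let

$$
\omega=\sup\{\|k_x-k_z\|_{\mathcal H}:x\in\mathcal X,\ z\in\mathcal B(x,\rho)\}.
$$

**Corollary 2.** If $\omega^2Q\le1/36$, then $\Gamma\le4\kappa Q$, so (3) with $\eta\ge\eta_0$ is at most $(28\kappa Q+2\log(2/\delta))/N$. If $\beta=0$, then $\Gamma\le\kappa\,y^\top K_{\rm all}^{-1}y$ without any condition on $\omega$.

The constant $1/36$ cannot be replaced by $4$.

**Theorem 2 (Counterexample).** Take identity activations, any depth and skip pattern, $\beta=1$ and $\mathcal A=\mathcal A^*$. There is $c>0$ such that, for every $\rho\in(0,1]$ and all large $N$, some $d,\mathcal X,\mathcal D$ have the following property. For all large $m$, with probability at least $0.9$:

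1. $K_{\rm all}=\widetilde K_{\rm all}\succeq\frac34\kappa I$ and $Q\le4/\omega^2=4/(\kappa\rho^2)$.
2. For every step size $\eta\le1$, every iterate has clean and robust error at least $c$, even when ties are not counted as errors.

The second conclusion also holds for the network without the output factor $\sqrt m$, for every step size $\gamma\le m^{-1/2}$.

**Remarks:** The step size prescribed by Wu et al. (2024a) lies in these ranges for large $N$. Both of their bounds tend to zero on this example, so both fail. One source of the failure is visible in the robust half of their proof. There, an error term of order $\rho$ is bounded by a multiple of $N^{-1/2}$, which no choice of width ensures.

### 3.4 Lower bounds

**Theorem 3.** Let $\mathcal A=\mathcal A^*$.

*a) Rate.* Suppose that $k(x,x')$ is not an affine function of $\langle x,x'\rangle$. There is $c\in(0,1]$, depending only on the architecture, such that the following holds for $\mathcal X=\mathbb S^{d-1}$, $\rho\le1/2$ and $4/c\le M\le\min\{N,d\}$. Every learning algorithm has expected clean error at least $cM/(16N)$ on some distribution satisfying the hypothesis of Corollary 1. For ReLU networks with all skips present, $c$ can be taken to be an absolute constant.

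*b) Mixing weight.* Take identity activations, $\rho=1$, $\beta\in(0,1]$, an integer $n\ge1$, and $N\ge100n/\beta$. There are $\mathcal X$ and $\mathcal D$ with $\Gamma\le4n$ on which Algorithm 1 has expected robust error at least $n/(120\beta N)$. This holds for every $\eta\ge\eta_0$, with $\eta_0$ evaluated at $\delta=1/100$, and all large $m$.

*c) Width.* Let $\mathcal X=\mathbb S^{d-1}$, $\rho\le1$ and $m\le\rho^2d/72$. For every architecture and every distribution with balanced labels,

$$
\mathbb E_{W^{[1]}}\inf\Big\{\mathcal L^{\rm robust}(W):\|W_1-W_1^{[1]}\|_2\le\sqrt m\Big\}\ge\tfrac12-e^{-m/2}-e^{-d/32}.
$$

**Remarks:** The iterates in the proof of Theorem 1 stay within distance $\sqrt m$ of initialization. Part c) therefore shows that the term $\rho^2d$ is necessary in this regime. It makes no claim about networks whose first layer moves farther.

## 4 Conclusion

Multi-objective adversarial SGD on wide residual networks generalizes at the optimal rate $\Gamma/N$, and $\Gamma$ is a train-free score that is valid at every radius. Several limitations remain. We treat fully connected networks in the kernel regime. As in Wu et al. (2024a), robust error is measured against the adversary used in training. We do not quantify how the constant in (2) depends on the depth, and we do not claim that the powers of $M$ in the width are optimal.

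## Contents of the Appendix

- Appendix A fixes notation, defines the kernel and lists the standard facts we use.
- Appendix B proves Theorem 1 and its corollaries.
- Appendix C proves Theorem 2.
- Appendix D proves Theorem 3.

## A Symbols and notation

The constants $C,c>0$ depend only on the architecture and may change between lines. For $u,v\in\mathbb R^m$, put $\langle u,v\rangle_m=u^\top v/m$ and $|u|=\|u\|_2/\sqrt m$. Write $\overline{\rm tr}={\rm tr}/m$, and $A_l=W_l/\sqrt m$ for $2\le l\le L-1$. The norm $\|W\|$ is the Euclidean norm of all parameters, and $\nabla=\nabla_W$. The *hidden weights* are $W_1,\dots,W_{L-1}$. A prime on a network quantity means evaluation at $x'$.

**Gradients.** Define

$$
D_l={\rm diag}\,\sigma_l'(g_l),\quad P_l=\alpha_{l-1}I+a_lA_l^\top D_l,\quad J_l=P_{l+1}\cdots P_{L-1},\quad b_l=J_lw_L,
$$

with $J_{L-1}=I$. Then

$$
\nabla_{W_1}f=\frac{D_1b_1x^\top}{\sqrt m},\qquad
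\nabla_{W_l}f=\frac{a_lD_lb_lf_{l-1}^\top}{m}\quad(l\ge2),\qquad
\nabla_{w_L}f=\frac{f_{L-1}}{\sqrt m}.
$$

With the convention $\langle f_0,f_0'\rangle_m=\langle x,x'\rangle$, this gives

$$
\langle\nabla f,\nabla f'\rangle=\langle f_{L-1},f_{L-1}'\rangle_m+\sum_{l=1}^{L-1}a_l^2\langle f_{l-1},f_{l-1}'\rangle_m\langle D_lb_l,D_l'b_l'\rangle_m .
$$

**The kernel.** Start with $q_0=1$, $\Sigma_0=\langle x,x'\rangle$ and $F_0=F_0'=0$. At layer $l$, draw a fresh centered Gaussian pair $(u_l,v_l)$ with variances $q_{l-1}$ and covariance $\Sigma_{l-1}$. Set

$$
F_l=a_l\sigma_l(u_l)+\alpha_{l-1}F_{l-1},\qquad F_l'=a_l\sigma_l(v_l)+\alpha_{l-1}F_{l-1}'.
$$

Put $q_l=\mathbb EF_l^2$, $\Sigma_l=\mathbb EF_lF_l'$ and $\dot\Sigma_l=\mathbb E\sigma_l'(u_l)\sigma_l'(v_l)$, and define

$$
k(x,x')=\Sigma_{L-1}+\sum_{l=1}^{L-1}a_l^2\,\Sigma_{l-1}\dot\Sigma_l\prod_{r=l+1}^{L-1}\big(\alpha_{r-1}+a_r^2\dot\Sigma_r\big).\tag{4}
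$$

Lemma 4 shows that this is the limit of $\langle\nabla f,\nabla f'\rangle$. In particular, it is positive semidefinite in every dimension.

Since the activations are nonconstant, $q_l\ge a_l^2{\rm Var}\,\sigma_l(u_l)>0$ by induction. Hence $\kappa>0$. We also have $\sqrt{q_1}\le2C_{\rm Lip}$, and $1+\sqrt{q_l}\le(1+C_{\rm Lip}/L)(1+\sqrt{q_{l-1}})$ for $l\ge2$. Therefore

$$
q_l\le\bar q:=(1+2C_{\rm Lip})^2e^{2C_{\rm Lip}},\qquad \kappa\le\bar q\big(1+2C_{\rm Lip}^2e^{C_{\rm Lip}^2}\big).\tag{5}
$$

**Standard facts.** Besides the Hoeffding and Bernstein inequalities, we use the following (see Vershynin, 2018).

- *Gaussian concentration.* A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Kt$ with probability at most $e^{-t^2/2}$.
- *Singular values.* For a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$, each of the bounds $s_{\max}\le\sqrt{n_1}+\sqrt{n_2}+t$ and $s_{\min}\ge\sqrt{n_1}-\sqrt{n_2}-t$ fails with probability at most $e^{-t^2/2}$.
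- *Hanson–Wright.* For $w\sim\mathcal N(0,I_m)$ and a fixed matrix $U$, we have $|w^\top Uw-{\rm tr}\,U|\le C\|U\|_2(\sqrt{mt}+t)$ with probability at least $1-2e^{-t}$.
- *Sudakov–Fernique.* If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

In particular, with probability at least $1-Le^{-m/2}$, the initial weights satisfy

$$
\|W_1\|_2\le2\sqrt m+\sqrt d,\qquad \|A_l\|_2\le3,\qquad |w_L|\le2.\tag{6}
$$

The bounds on $A_l$ imply $\|J_l\|_2\le C_0$ for every input, where $C_0$ depends only on the architecture.

## B Proof of the generalization bound

### B.1 Auxiliary lemmas

For an activation $\sigma$, let ${\rm osc}(z,r)=\sup_{|z'-z|\le r}|\sigma'(z')-\sigma'(z)|$.

**Lemma 1 (Gaussian estimates).** Let $\sigma$ satisfy Assumption 2 and fix $q>0$. The constants below depend only on $\sigma$ and $q$.

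*a)* If $u$ is centered Gaussian with variance in $[q/8,8q]$, then $\mathbb E\,{\rm osc}(u,r)\le Cr$ for all $r\ge0$.

*b)* Consider centered Gaussian pairs $(u,v)$ with variances in $[q/2,2q]$. As functions of the covariance matrix, $\mathbb E\sigma(u)$ and $\mathbb E\sigma(u)\sigma(v)$ are Lipschitz, and $\mathbb E\sigma'(u)\sigma'(v)$ is $\frac12$-Hölder.

*Proof.* Let $V$ be the Stieltjes measure of the cumulative variation of $\sigma'$. Then $|\sigma'(z)-\sigma'(z')|\le V([z,z'])$ for $z\le z'$, and each unit interval has mass at most $3C_{\rm var}$. For $r\le1$,

$$
\mathbb E\,{\rm osc}(u,r)\le\int\Pr(|u-t|\le r)\,dV(t)\le Cr\int e^{-ct^2}dV(t)\le Cr.
$$

For $r>1$, use the boundedness of $\sigma'$. This proves a).

For b), write $(u,v)=(sZ,s'Z')$, where $Z,Z'$ are standard Gaussians with correlation $t$. The triple $(s,s',t)$ is Lipschitz in the covariance matrix. The first two expectations are Lipschitz in $s,s'$ because $\sigma$ is Lipschitz. Gaussian integration by parts gives $\partial_t\mathbb E\sigma(u)\sigma(v)=ss'\,\mathbb E\sigma'(u)\sigma'(v)$ on $(-1,1)$, which is bounded. This proves the Lipschitz claims.

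Next let $X,Y$ be jointly Gaussian and centered, with variances in $[q/2,2q]$. We claim that

$$
\mathbb E|\sigma'(X)-\sigma'(Y)|\le C\|X-Y\|_{L^2}.
$$

Write $Y=\theta X+\zeta$ with $\zeta$ independent of $X$. Both $|\theta-1|$ and $\|\zeta\|_{L^2}$ are at most $C\|X-Y\|_{L^2}$. If $|\theta-1|>1/2$, the claim follows from boundedness. Otherwise, part a) applied conditionally on $\zeta$ gives $\mathbb E|\sigma'(Y)-\sigma'(\theta X)|\le C\mathbb E|\zeta|$. Moreover,

$$
\mathbb E|\sigma'(\theta X)-\sigma'(X)|\le\int\Pr(t\text{ lies between }X\text{ and }\theta X)\,dV(t)\le C|\theta-1|\int|t|e^{-ct^2}dV(t).
$$

This proves the claim. Finally, couple two pairs with covariances $U,U'$ as $U^{1/2}Z$ and $U'^{1/2}Z$, with $Z\sim\mathcal N(0,I_2)$. The Hölder bound follows from the claim and the inequality $\|U^{1/2}-U'^{1/2}\|_2\le\|U-U'\|_2^{1/2}$. ∎

By Lemma 1 and induction, $\Sigma_l$ is Lipschitz and $\dot\Sigma_l$ is $\frac12$-Hölder in $\langle x,x'\rangle$. Since $1-\langle x,x'\rangle=\|x-x'\|_2^2/2$, we obtain

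$$
\|k_x-k_{x'}\|_{\mathcal H}^2=2\big(\kappa-k(x,x')\big)\le C\|x-x'\|_2.\tag{7}
$$

In Lemmas 2–4, all quantities are evaluated at initialization. We fix a finite set $\mathcal P\subset\mathbb S^{d-1}$ and put $\xi=\sqrt{\log(2|\mathcal P|/\delta)/m}$. We assume that $\xi\le c$ for a sufficiently small $c$.

**Lemma 2 (Forward pass).** Fix measurable functions $\chi_l:\mathbb R\to[0,C]$. With probability at least $1-\delta/4$ over the hidden weights, for all $x,x'\in\mathcal P$ and $1\le l\le L-1$,

$$
|\langle f_l,f_l'\rangle_m-\Sigma_l|\le C\xi,\qquad
|\overline{\rm tr}(D_lD_l')-\dot\Sigma_l|\le C\sqrt\xi,\qquad
\langle\chi_l(g_l),\mathbf 1\rangle_m\le\mathbb E\chi_l(u)+C\xi .
$$

Here $u\sim\mathcal N(0,|f_{l-1}|^2)$, and $|f_{l-1}|^2\in[q_{l-1}/2,2q_{l-1}]$.

*Proof.* We induct on $l$, also maintaining $|\langle f_l,\mathbf 1\rangle_m-\mathbb EF_l|\le C\xi$. Condition on the earlier layers. The coordinate pairs of $(g_l,g_l')$ are independent centered Gaussians. Their covariance is the Gram matrix of $f_{l-1},f_{l-1}'$ under $\langle\cdot,\cdot\rangle_m$. By induction it is within $C\xi$ of its limit, so its diagonal lies in the stated interval. Expand

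$$
\begin{aligned}
\langle f_l,f_l'\rangle_m={}&a_l^2\langle\sigma_l(g_l),\sigma_l(g_l')\rangle_m+\alpha_{l-1}\langle f_{l-1},f_{l-1}'\rangle_m\\
&+a_l\alpha_{l-1}\big(\langle\sigma_l(g_l),f_{l-1}'\rangle_m+\langle f_{l-1},\sigma_l(g_l')\rangle_m\big).
\end{aligned}
$$

The first term is an average of independent sub-exponential variables. The two cross terms and $\langle\sigma_l(g_l),\mathbf 1\rangle_m$ are weighted averages of independent sub-Gaussian variables, with weights of bounded $|\cdot|$-norm. The quantities $\overline{\rm tr}(D_lD_l')$ and $\langle\chi_l(g_l),\mathbf 1\rangle_m$ are averages of independent bounded variables.

By the Bernstein and Hoeffding inequalities, all these averages are within $C\xi$ of their conditional means, except with probability $\delta/(4L|\mathcal P|^2)$. The conditional mean of the first cross term is $\mathbb E\sigma_l(u)\,\langle f_{l-1}',\mathbf 1\rangle_m$, and the second is symmetric. The limit $\Sigma_l=\mathbb EF_lF_l'$ has the same expansion. Lemma 1b) and the induction hypothesis now give the stated errors. A union bound over pairs and layers finishes the proof. ∎

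The matrices $D_l$ depend on the weights that appear in the backward pass. The next lemma removes this difficulty by treating all diagonal matrices at once.

**Lemma 3 (Uniform trace estimate).** Let $E_r,E_r'$ be diagonal matrices with entries in $[-C_{\rm Lip},C_{\rm Lip}]$. Let $J_l(E)$ denote $J_l$ with each $D_r$ replaced by $E_r$. If $m\ge C$, then with probability at least $1-Le^{-m/2}$, for all $l$ and all such $E,E'$,

$$
\Big|\overline{\rm tr}\big(E_lE_l'J_l(E')J_l(E)^\top\big)-\overline{\rm tr}(E_lE_l')\prod_{r=l+1}^{L-1}\big(\alpha_{r-1}+a_r^2\,\overline{\rm tr}(E_rE_r')\big)\Big|\le2m^{-1/4}.
$$

*Proof.* Fix $l,E,E'$, and call the first trace $T$. We have

$$
\mathbb E\big[(\alpha_{r-1}I+a_rA_r^\top E_r')(\alpha_{r-1}I+a_rE_rA_r)\big]=\big(\alpha_{r-1}+a_r^2\,\overline{\rm tr}(E_rE_r')\big)I.
$$

Integrating in the order $r=L-1,\dots,l+1$ shows that $\mathbb ET$ is the second term in the lemma.

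Define $\tilde T$ by replacing each $A_r$ with its Frobenius projection onto the convex set $\{\|A\|_2\le3\}$. On this set, $T$ is $C/\sqrt m$-Lipschitz in the $A_r$ for the Frobenius norm, since $|\overline{\rm tr}(UV)|\le\|U\|_2\|V\|_F/\sqrt m$. Projections are $1$-Lipschitz, so $\tilde T$ is $C/m$-Lipschitz in the standard Gaussian matrices $W_r$. Thus

$$
\Pr\big(|\tilde T-\mathbb E\tilde T|>m^{-1/4}\big)\le2e^{-cm^{3/2}}.
$$

We have $T=\tilde T$ whenever all $\|A_r\|_2\le3$, and both variables have bounded second moments. Cauchy–Schwarz gives $|\mathbb ET-\mathbb E\tilde T|\le Ce^{-m/4}$.

Now restrict the diagonal entries to a grid of mesh $1/m$. There are at most $(Cm)^{2Lm}$ choices, so for $m\ge C$ the union bound over these choices and over $l$ costs at most $e^{-m}$. When all $\|A_r\|_2\le3$, rounding to the grid changes both terms by at most $C/m$. This norm event fails with probability at most $(L-2)e^{-m/2}$. ∎

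**Lemma 4 (Backward pass).** Fix $\tau\in(0,1/2]$ and a constant $C_1$ depending only on the architecture. Define

$$
\Phi_l(x)=\sup\big\{|(\sigma_l'(\tilde g)-\sigma_l'(g_l))\odot b_l|:\ |\tilde g-g_l|\le C_1\tau\big\}.
$$

With probability at least $1-\delta$, the bounds (6) and the conclusions of Lemma 2 hold, and for all $x,x'\in\mathcal P$ and all $l$,

$$
|\langle\nabla f,\nabla f'\rangle-k(x,x')|\le C\sqrt\xi,\qquad \Phi_l(x)\le C(\tau^{1/3}+\sqrt\xi).
$$

*Proof.* Put $r=\tau^{2/3}$ and

$$
\chi_l(z)=\mathbb E_{Z\sim\mathcal N(0,1)}\big[{\rm osc}_l(z,rC_0|Z|)^2\,C_0^2Z^2\big].
$$

This function is bounded. Lemma 1a) gives $\mathbb E\chi_l(u)\le Cr$ for the Gaussian $u$ in Lemma 2. Condition on hidden weights that satisfy Lemmas 2 and 3 and the first two bounds of (6). The vector $w_L$ is still standard Gaussian.

By Hanson–Wright and a union bound, with probability at least $1-\delta/4$,

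$$
\big|\langle D_lb_l,D_l'b_l'\rangle_m-\overline{\rm tr}(D_lD_l'J_l'J_l^\top)\big|\le C\xi
$$

for all pairs and layers. Apply Lemma 3 with $E=D$ and $E'=D'$, and then Lemma 2. Since $m^{-1/4}\le\sqrt\xi$, comparison with (4) proves the first estimate.

For the second estimate, each coordinate $j$ satisfies

$$
\big(\sigma_l'(\tilde g_j)-\sigma_l'(g_{l,j})\big)^2b_{l,j}^2\le{\rm osc}_l(g_{l,j},r|b_{l,j}|)^2\,b_{l,j}^2+4C_{\rm Lip}^2\frac{(\tilde g_j-g_{l,j})^2}{r^2}.
$$

The first term suffices when $|\tilde g_j-g_{l,j}|\le r|b_{l,j}|$, and the second suffices otherwise. Each $b_{l,j}$ is centered Gaussian with variance at most $C_0^2$. Hence

$$
\mathbb E_{w_L}\Phi_l(x)^2\le\langle\chi_l(g_l),\mathbf 1\rangle_m+C\tau^2/r^2\le C(\tau^{2/3}+\xi).
$$

As a function of $w_L$, the quantity $\Phi_l(x)$ is a seminorm with Lipschitz constant $C/\sqrt m$. By Gaussian concentration, with probability at least $1-\delta/4$, every $\Phi_l(x)$ is at most its mean plus $C\xi$. The remaining failure probabilities, from (6) and Lemma 3, total at most $2Le^{-m/2}\le\delta/4$. ∎

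**Lemma 5 (Uniform tangent features).** Fix $x_1,\dots,x_N$, $\tau\in(0,1/2]$ and $\delta\in(0,1/2]$. Let $\mathcal T$ be the set of points of $\mathbb S^{d-1}$ within distance $\rho$ of some $x_i$. Suppose that

$$
m\ge C\tau^{-8/3}\Big(d\min\{1,\rho^2/\tau^2\}\log(3/\tau)+\log(N/\delta)\Big).
$$

Put $\psi(z)=\nabla f(z,W^{[1]})$, $\varepsilon=C\tau^{1/3}$ and $B_0=C(\rho\sqrt d+\sqrt{\log(N/\delta)})$. With probability at least $1-\delta$, the following hold for all $z,z_j\in\mathcal T$, all finite real sequences $(c_j)$, and all $W$ with $\|W-W^{[1]}\|\le\tau\sqrt m$:

1. $\|\nabla f(z,W)-\psi(z)\|\le\varepsilon$.
2. $\big|\,\|\sum_jc_j\psi(z_j)\|-\|\sum_jc_jk_{z_j}\|_{\mathcal H}\big|\le\varepsilon\sum_j|c_j|$.
3. $|f(z,W)-f(z,W^{[1]})-\langle\psi(z),W-W^{[1]}\rangle|\le\varepsilon\|W-W^{[1]}\|$.
4. $|f(z,W^{[1]})|\le B_0$.

*Proof.* If $\rho\le\tau$, take $\mathcal P=\{x_1,\dots,x_N\}$. Otherwise, take a $\tau$-net of the sphere with at most $(3/\tau)^d$ points. The width condition gives $m\ge d\rho^2/\tau^2$ in the first case and $m\ge d$ in the second. In both cases, under (6), each $z\in\mathcal T$ has a point $z^\circ\in\mathcal P$ with

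$$
\|z-z^\circ\|_2\le\tau,\qquad |W_1^{[1]}(z-z^\circ)|\le3\tau.
$$

Apply Lemma 4 with $\delta/2$. The width condition gives $\xi\le c\tau^{4/3}$.

*Item 1.* Use tildes for quantities at $(z,W)$ and no tildes for those at $(z^\circ,W^{[1]})$. We have $|\tilde g_1-g_1|\le4\tau$, $\|\tilde A_l-A_l\|_2\le\tau$ and $|f_l|+|b_l|\le C$. For $l\ge2$,

$$
|\tilde g_l-g_l|\le4|\tilde f_{l-1}-f_{l-1}|+\tau|f_{l-1}|.
$$

Since the activations are Lipschitz, induction gives

$$
|\tilde g_l-g_l|+|\tilde f_l-f_l|\le C_1\tau.\tag{8}
$$

This fixes the constant $C_1$ in Lemma 4. In the backward direction, $|\tilde b_{L-1}-b_{L-1}|\le\tau$, and

$$
\begin{aligned}
|\tilde D_l\tilde b_l-D_lb_l|&\le C_{\rm Lip}|\tilde b_l-b_l|+\Phi_l(z^\circ),\\
|\tilde b_{l-1}-b_{l-1}|&\le|\tilde b_l-b_l|+4|\tilde D_l\tilde b_l-D_lb_l|+C\tau .
\end{aligned}
$$

All these differences are therefore at most $C\tau^{1/3}$. The gradient formulas give $\|\nabla f(z,W)-\psi(z^\circ)\|\le C\tau^{1/3}$. Applying this at both $W$ and $W^{[1]}$ proves item 1.

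*Item 2.* For points of $\mathcal P$, Lemma 4 shows that the squares of the two norms differ by at most $C\tau^{2/3}(\sum_j|c_j|)^2$. The norms themselves then differ by at most $C\tau^{1/3}\sum_j|c_j|$. For general points, replace $z_j$ by $z_j^\circ$, using the gradient bound just proved and (7).

*Item 3.* For a Lipschitz function $u$ of one variable, $(\sigma_l\circ u)'=\sigma_l'(u)u'$ almost everywhere. Indeed, $\sigma_l'$ has countably many discontinuities, and both sides vanish almost everywhere on the preimage of that countable set. We may therefore integrate item 1 along the segment from $W^{[1]}$ to $W$.

*Item 4.* Condition on the hidden weights as in Lemma 4. The process $z\mapsto f(z,W^{[1]})$ is centered Gaussian. Its variance on $\mathcal T$ is $|f_{L-1}(z)|^2\le C$, by (8). Its increments have standard deviation at most $C|W_1^{[1]}(z-z')|$. By Sudakov–Fernique, its expected supremum over the cap around $x_i$ is at most

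$$
C\rho\,\mathbb E\|W_1^{[1]\top}Z\|_2/\sqrt m\le C\rho\|W_1^{[1]}\|_F/\sqrt m\le3C\rho\sqrt d,\qquad Z\sim\mathcal N(0,I_m).
$$

The last step uses $\|W_1^{[1]}\|_F\le\sqrt{\min\{m,d\}}\,\|W_1^{[1]}\|_2$. The supremum is $C$-Lipschitz in $w_L$. Gaussian concentration and a union bound over the $N$ caps and both signs prove item 4, with additional failure probability $\delta/2$. ∎

### B.2 Proof of Theorem 1

Choose $\tau=cM^{-3/2}$ so that $\varepsilon\le\sqrt{\kappa/M}/70$ in Lemma 5. By (2), that lemma applies conditionally on the sample, with failure probability $\delta/2$. Put $\Lambda=B_0+\log N+1$, and choose the constant in $\eta_0$ large enough that

$$
\Lambda\le\kappa\eta_0/48.\tag{9}
$$

We work on the event of Lemma 5 and assume $\Gamma\le M$. Note that $\Gamma\ge1$. Indeed, with $u=\sqrt\kappa\|h\|_{\mathcal H}$ we have $\sup|h|\le u$, so $\kappa\|h\|_{\mathcal H}^2+H(h)\ge u^2+2(1-u)_+\ge1$.

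Let $p(u)=-\ell'(u)=1/(1+e^u)$, $z_{i1}=x_i$ and $z_{i2}=\hat x_i$. Define

$$
c_{i1}=(1-\beta)\,p\big(y_if(z_{i1},W^{[i]})\big),\qquad c_{i2}=\beta\,p\big(y_if(z_{i2},W^{[i]})\big),\qquad s_i=c_{i1}+c_{i2}\le1.
$$

With $\Delta_i=W^{[i]}-W^{[1]}$, the update is

$$
\Delta_{i+1}=\Delta_i+\eta y_i\sum_{j=1}^2c_{ij}\nabla f(z_{ij},W^{[i]}).
$$

We claim that

$$
\sum_{i=1}^Ns_i\le2\lambda\Gamma.\tag{10}
$$

Suppose not, and let $t$ be the first index with $S:=\sum_{i\le t}s_i>2\lambda\Gamma$. Then $1\le S\le3\lambda M$, and hence

$$
\varepsilon S\le\tfrac1{40}\sqrt{\lambda\kappa S}.\tag{11}
$$

**Step 1: The weights stay near initialization.** Put $R=\frac54\eta\sqrt{\lambda\kappa S}$. By (2),

$$
R\le\tfrac54\max\{\eta,\eta_0\}\sqrt{3\kappa M}\le\tau\sqrt m.
$$

We show by induction that $\|\Delta_i\|\le R$ for all $i\le t+1$. Whenever $\|\Delta_i\|\le R$, Lemma 5 gives

$$
\begin{aligned}
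\|\nabla f(z_{ij},W^{[i]})\|^2&\le(\sqrt\kappa+2\varepsilon)^2\le1.06\,\kappa,\\
y_i\langle\nabla f(z_{ij},W^{[i]}),\Delta_i\rangle&\le y_if(z_{ij},W^{[i]})+B_0+2\varepsilon R.
\end{aligned}
$$

Also $p(u)u\le p(u)\log N+1/N$ for every real $u$. For $u>\log N$, this follows from $e^{-u}(u-\log N)\le1/N$. Expanding the square and using $s_i^2\le s_i$, we get

$$
\|\Delta_{i+1}\|^2\le\|\Delta_i\|^2+2\eta\big[(B_0+\log N+2\varepsilon R)s_i+1/N\big]+1.06\,\eta^2\kappa s_i .
$$

Sum over the steps up to $i\le t$. By $S\ge1$, (9) and (11),

$$
\|\Delta_{i+1}\|^2\le2\eta\Lambda S+4\eta\varepsilon RS+1.06\,\eta^2\kappa S\le\big(\tfrac1{24}+\tfrac18+1.06\big)\eta^2\lambda\kappa S\le R^2.
$$

This completes the induction.

**Step 2: Comparison in $\mathcal H$.** Let $G=\sum_{i\le t}\sum_jc_{ij}y_ik_{z_{ij}}$. Items 1 and 2 of Lemma 5 and (11) give

$$
\|G\|_{\mathcal H}\le\|\Delta_{t+1}\|/\eta+2\varepsilon S\le1.3\sqrt{\lambda\kappa S}.
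$$

Let $h\in\mathcal H$. Since $c_{i1}\le1-\beta$, $c_{i2}\le\beta$ and $u\ge1-(1-u)_+$, we have $\langle h,G\rangle_{\mathcal H}\ge S-H(h)$. Therefore

$$
S-H(h)\le1.3\|h\|_{\mathcal H}\sqrt{\lambda\kappa S}\le S/2+\lambda\kappa\|h\|_{\mathcal H}^2.
$$

Taking the infimum over $h$ gives $S\le2\lambda\Gamma$, a contradiction. This proves (10).

**Step 3: From mistakes to test error.** Let

$$
e_i=(1-\beta)\mathbf 1\{y_if(x_i,W^{[i]})\le0\}+\beta\,\mathbf 1\{y_if(\hat x_i,W^{[i]})\le0\}.
$$

Since $p(u)\ge1/2$ for $u\le0$, we have $e_i\le2s_i$. So (10) gives

$$
\sum_ie_i\le4\lambda\Gamma.\tag{12}
$$

We now return to the unconditioned probability space. Given the initialization and the earlier samples, $e_i\in[0,1]$ has mean $\mathcal L_\beta(W^{[i]})$. Put $\vartheta=1-1/e$. On $[0,1]$ we have $e^{-u}\le1-\vartheta u$, so

$$
\exp\Big(\vartheta\sum_{i\le n}\mathcal L_\beta(W^{[i]})-\sum_{i\le n}e_i\Big)
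$$

is a supermartingale in $n$. By Markov's inequality, with probability at least $1-\delta/2$,

$$
\vartheta\sum_{i\le N}\mathcal L_\beta(W^{[i]})\le\sum_{i\le N}e_i+\log(2/\delta).
$$

Intersect this event with that of Lemma 5. Since $1/\vartheta<1.6$, (12) yields (3). ∎

### B.3 Proofs of the corollaries

*Corollary 1.* The margin hypothesis gives $H(h)=0$, so $\Gamma\le M$ almost surely. Either width condition implies (2). For $\delta=1/N$, (12) gives

$$
N\,\mathbb E\mathcal L_\beta(\bar W)=\mathbb E\sum_ie_i\le4M+N\delta=4M+1.\qquad∎
$$

*Corollary 2.* Let $\phi_1,\dots,\phi_N\in\mathcal H$ be the vectors whose Gram matrix attains $Q$. The minimum-norm solution of $\langle h,\phi_i\rangle_{\mathcal H}=y_i$ has $\|h\|_{\mathcal H}^2=Q$. Each $\phi_i$ is a convex combination of $k_{x_i},k_{x_i'},k_{x_i''}$. Hence $\|k_z-\phi_i\|_{\mathcal H}\le3\omega$ for every $z\in\mathcal B(x_i,\rho)$, and

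$$
y_ih(z)\ge1-3\omega\sqrt Q\ge1/2.
$$

Thus $H(2h)=0$ and $\Gamma\le4\kappa Q$. If $\beta=0$, the minimum-norm interpolant of the clean sample already has $H(h)=0$. ∎

## C Proof of the counterexample

**Lemma 6 (Kernel dynamics).** Fix $d,N,\bar\eta$ and $\varepsilon_1>0$. With probability tending to one as $m\to\infty$, the following holds. For every sequence of updates

$$
W^{[i+1]}=W^{[i]}+\sum_{j=1}^2c_{ij}\nabla f(z_{ij},W^{[i]}),\qquad z_{ij}\in\mathbb S^{d-1},\quad |c_{i1}|+|c_{i2}|\le\bar\eta,
$$

every $i\le N+1$ and every $x\in\mathbb S^{d-1}$,

$$
\Big|f(x,W^{[i]})-f(x,W^{[1]})-\sum_{t<i}\sum_jc_{tj}k(z_{tj},x)\Big|\le\varepsilon_1.
$$

*Proof.* Apply Lemma 5 with $\rho=2$ and a small fixed $\tau$. By induction, $\|W^{[i]}-W^{[1]}\|\le N\bar\eta(\sqrt\kappa+2\varepsilon)$, which is at most $\tau\sqrt m$ for large $m$. Polarization in item 2 gives $|\langle\psi(z),\psi(x)\rangle-k(z,x)|\le C\varepsilon$. Items 1 and 3 then bound the error by $CN\bar\eta\varepsilon$. This is at most $\varepsilon_1$ for small $\tau$. ∎

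**Proof of Theorem 2.** With identity activations, $f(x,W)=\langle\theta(W),x\rangle$ for some vector $\theta(W)$, and $k(x,x')=\kappa\langle x,x'\rangle$. Let $n=N^3$ and $d=n+1$, with orthonormal basis $\mathbf e_0,\dots,\mathbf e_n$. Let $\mathcal X$ consist of the points

$$
x_{y,j}=\tfrac\rho2\,y\,\mathbf e_0+\sqrt{1-\rho^2/4}\;\mathbf e_j,\qquad y\in\{\pm1\},\quad 1\le j\le n.
$$

Let $\mathcal D$ be uniform on the pairs $(x_{y,j},y)$. Points with different indices $j$ are more than distance one apart, so $\mathcal B(x_{y,j},\rho)=\{x_{+,j},x_{-,j}\}$ and $\omega^2=\kappa\rho^2$. The worst-case attack returns $x_{-ys,j}$, where $s={\rm sign}\,\theta_0(W)$. If $\theta_0(W)=0$, either sign may be used.

*The kernels.* Almost surely $\theta_0(W^{[1]})\ne0$, so a second attack at initialization returns the same point as the first. With probability at least $1-1/N$, the sampled indices are distinct. In that case

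$$
K_{\rm all}=\widetilde K_{\rm all}=\kappa\Big(\tfrac{\rho^2}4yy^\top+\big(1-\tfrac{\rho^2}4\big)I\Big),\qquad
Q=\frac{N}{\kappa(N\rho^2/4+1-\rho^2/4)}\le\frac4{\kappa\rho^2}.
$$

*The iterates.* Each update adds $c_iy_i\nabla f(\hat x_i,W^{[i]})$ with $c_i\in[0,1]$. This is also true without the output factor, where $c_i\le\sqrt m\,\gamma$ in our coordinates. Write $\theta^{[i]}=\theta(W^{[i]})$ and apply Lemma 6 with $\varepsilon_1=1/(2N)$. It gives

$$
\Big|\theta_0^{[i+1]}-\theta_0^{[i]}+\tfrac12c_i\kappa\rho\,{\rm sign}\,\theta_0^{[i]}\Big|\le1/N.
$$

So $|\theta_0^{[i+1]}|\le\max\{|\theta_0^{[i]}|,\kappa\}+1/N$, and $|\theta_0^{[i]}|\le|\theta_0^{[1]}|+\kappa+1$ for all $i\le N$. For each index $j\ge1$ absent from the sample, the lemma also gives $|\theta_j^{[i]}-\theta_j^{[1]}|\le1$.

*The errors.* Given the hidden weights, $\theta^{[1]}$ is centered Gaussian. By Lemma 2, it converges in distribution to $\mathcal N(0,qI_d)$ as $m\to\infty$, where $q=q_{L-1}$. Put $A=3\sqrt q+\kappa+2$ and $p_0=\Pr(|\mathcal N(0,q)|>A)>0$.

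For large $N$ and then large $m$, with probability at least $0.95$, we have $|\theta_0^{[1]}|<3\sqrt q$, and at least $p_0n/2$ indices $j\ge1$ satisfy $|\theta_j^{[1]}|>A$. For each such index absent from the sample, $|\theta_j^{[i]}|>|\theta_0^{[i]}|$ at every step. The network then has the same nonzero sign at $x_{+,j}$ and $x_{-,j}$, so it strictly misclassifies one of them.

The clean error of every iterate is thus at least $\frac12(p_0/2-N/n)\ge p_0/8$. The worst-case robust error is at least as large. All the events used hold together with probability at least $0.9$. ∎

## D Proof of the lower bounds

**Proof of Theorem 3a).** We use the rare-points construction of Ehrenfeucht et al. (1989). The kernel (4) is continuous and positive semidefinite on spheres of every dimension. By Schoenberg (1942), such a kernel has an expansion $k(x,x')=\sum_{r\ge0}\nu_r\langle x,x'\rangle^r$ with $\nu_r\ge0$. Choose $r\ge2$ with $\nu_r>0$, and put

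$$
\mu=(7/8)^r-2^{-r},\qquad c=\nu_r\mu^2/\kappa,\qquad n=\lfloor cM\rfloor.
$$

Give mass $1/N$ to each of $\mathbf e_2,\dots,\mathbf e_n$ and the remaining mass to $\mathbf e_1$. Label $\mathbf e_j$ by $\zeta_j\in\{\pm1\}$, and set $h(z)=\mu^{-1}\sum_{j\le n}\zeta_jz_j^r$.

If $z$ is a unit vector with $\|z-\mathbf e_j\|_2\le1/2$, then $z_j\ge7/8$ and $\sum_{i\ne j}|z_i|^r\le2^{-r}$. Hence $\zeta_jh(z)\ge1$. The squared norm of $h$ for the kernel $\nu_r\langle x,x'\rangle^r$ is $n/(\nu_r\mu^2)$. Adding a positive semidefinite kernel cannot increase the norm (Aronszajn, 1950). So $\kappa\|h\|_{\mathcal H}^2\le n/c\le M$, and every labeling satisfies the hypothesis of Corollary 1.

Draw the labels independently and uniformly. Each $\mathbf e_j$ with $j\ge2$ is absent from the sample with probability $(1-1/N)^N\ge1/4$. It is then misclassified with probability at least $1/2$. Some labeling therefore has expected error at least $(n-1)/(8N)\ge cM/(16N)$.

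For ReLU networks with all skips, $\Sigma_l-\Sigma_{l-1}$ for $l\ge2$ is a positive semidefinite kernel plus a nonnegative constant. The other terms of (4) are products of positive semidefinite kernels. Hence $k-\Sigma_1$ is positive semidefinite in every dimension. With $t=\langle x,x'\rangle$,

$$
\Sigma_1=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi},
$$

so $\nu_2\ge1/(4\pi)$. By (5), $\nu_2\mu^2/\kappa$ is bounded below by an absolute constant. The argument above also works with this smaller value of $c$. ∎

**Proof of Theorem 3b).** Split $\mathbb R^{2n}$ into $n$ orthogonal planes. In plane $j$, let $u_j,v_j,v_j'$ be the unit vectors at angles $0^\circ,70^\circ,110^\circ$. These points form $\mathcal X$. Let $x$ be uniform on the points $u_j,v_j$, and let $y=1$. Then $\mathcal B(u_j,1)=\{u_j\}$ and $\mathcal B(v_j,1)=\{v_j,v_j'\}$.

Let $t_j$ be the unit vector at angle $55^\circ$ in plane $j$. The function $h=2\sum_j\langle t_j,\cdot\rangle$ is at least one on $\mathcal X$ and has $\kappa\|h\|_{\mathcal H}^2=4n$. Thus $\Gamma\le4n$.

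Call plane $j$ *good* if the following three conditions hold:

- its first sample is $u_j$;
- $v_j$ is sampled at least $25/\beta$ times;
- $f(u_j,W^{[1]})\le0$.

By Chebyshev's inequality, the second condition has probability at least $0.92$. So the first two hold together with probability at least $0.42$. The third is independent of them and has probability at least $1/2$.

For large $m$, item 4 of Lemma 5 and Lemma 6 with $\varepsilon_1=1$ hold together with probability at least $0.99$. Hence, for each $j$, with probability at least $0.2$ these conclusions hold and plane $j$ is good. Assume this event.

The first update at $u_j$ has weight at least $p(1)>1/4$. We have $\langle u_j,v_j\rangle>1/3$, and every update point has nonnegative inner product with $v_j$. By (9), at all later times

$$
f(v_j,W^{[i]})\ge\eta\kappa/12-B_0-1\ge\eta\kappa/16\ge3\log N.
$$

The clean updates at $v_j$ therefore have total weight at most $N^{-2}\le1/48$. Since $\langle u_j,v_j'\rangle<-1/3$, after $r$ visits to $v_j$ we have

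$$
f(v_j',W^{[i]})\le-\eta\kappa/12+B_0+1+\eta\kappa(1/48+\beta r)\le\eta\kappa(\beta r-1/24).
$$

So at least $1/(24\beta)$ visits to $v_j$ are robust mistakes. The expected total number of robust mistakes is at least $0.2\,n/(24\beta)=n/(120\beta)$. This expectation equals $N\,\mathbb E\mathcal L^{\rm robust}(\bar W)$. ∎

**Proof of Theorem 3c).** With probability at least $1-e^{-d/32}$, the smallest of the $m$ singular values of $W_1^{[1]}$ is at least $\frac34\sqrt d-\sqrt m$. On this event, every admissible $W_1$ has smallest singular value at least $\frac34\sqrt d-2\sqrt m\ge\frac12\sqrt d$.

Call $x$ *typical* if $\|W_1^{[1]}x\|_2\le2\sqrt m$. The expected mass of the other inputs is at most $e^{-m/2}$. Let $\Pi$ be the orthogonal projection onto the row space of $W_1$. For typical $x$,

$$
\|\Pi x\|_2\le\frac{2\|W_1x\|_2}{\sqrt d}\le6\sqrt{m/d}\le\rho/\sqrt2.
$$

The unit vector $z=(x-\Pi x)/\|x-\Pi x\|_2$ satisfies $W_1z=0$ and

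$$
\|z-x\|_2^2=2-2\sqrt{1-\|\Pi x\|_2^2}\le2\|\Pi x\|_2^2\le\rho^2.
$$

The network depends on its input only through $W_1z$, so it takes the same value at all these points. For at least one of the two labels, the attack therefore succeeds on every typical input. The robust error is at least $1/2$ minus the mass of the atypical inputs, simultaneously for all admissible $W$. Taking expectations completes the proof. ∎
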